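# A Short Proof of the Convergence Rate of Distributed Gradient Methods under Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of processors can minimize a sum of convex functions by combining local gradient steps with averaging, even if every message arrives $\tau$ time units late. Doan, Beck, and Srikant showed that the continuous-time projected version of this method converges at rate $\ln(t)/\sqrt t$, with a constant cubic in $\tau$. We give a short proof that needs no decay estimate for the disagreement between processors. The delay is treated once, by the subgradient inequality, and the rate follows by integrating one Lyapunov inequality. The resulting bound is linear in $\tau$ and holds for every consensus gain, initial history, and dimension. It implies the original bound with its explicit constants.

## 1 Introduction

When a data set is spread over many processors, fitting a model amounts to minimizing a sum of functions, each available at one node of a network. The nodes have to exchange estimates, and these are out of date when they arrive. Three lines of work on the effect of such delays are relevant here.

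1. *Consensus.* When there is no objective function, averaging tolerates an arbitrarily large delay in the values received from neighbors [8]. Jeong, Lee, and Shim [6] obtain approximate synchronization under delays for heterogeneous agents whose averaged dynamics is contractive.

2. *Dual averaging and passivity-based methods.* Delays can be modeled by adding nodes to the network [13], or compensated by transforming the messages [5]. These results concern algorithms other than the one studied here.

3. *Distributed gradient methods.* The delay-free theory is developed in [9, 10]. For a uniform delay, Doan, Beck, and Srikant [3, Theorem 4.2] obtain the rate $\mathcal O\big(\frac{n\tau^3\ln t}{(1-\gamma)^2\sqrt t}\big)$, where $n$ is the number of nodes and $\gamma<1$ depends on the network and the gain.

This paper is about the last result, and we know of no simpler proof of it than the one in [3]. Most of that proof concerns the disagreement between nodes. The disagreement is expressed by variation of constants, bounded pointwise by a delayed Grönwall argument, and then integrated against the stepsize, which leads to several double integrals. The projection contributes error terms that are estimated separately.

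**Main Contributions.** We replace these steps with two observations. First, the projection only changes each gradient into another bounded subgradient, so it creates no error term. Second, any convex function that is not increased by averaging yields a Lyapunov functional for the delayed system. We apply this to the squared distance to an optimum and to the *unsquared* disagreement. In a suitable sum of the two functionals the disagreement cancels, so it never has to be estimated.

The argument also reduces $\tau^3$ to $\tau$, replaces $(1-\gamma)^2$ by the larger spectral gap $1-\sigma_2$, and removes the restriction on the gain. We recover the explicit inequality of [3] under three conditions that its proof uses but its statement omits. We show that the inequality is false if any one of them is dropped.

Several ingredients are borrowed. The split into average and disagreement is standard [9, 10]. The functional $V$ below, and the fact that the delayed averaging term is a feasible direction, come from [3]. Our $\mathbf g_i$ is a continuous-time form of the gradient mapping [11], which Olshevsky [12] uses for a distributed subgradient method. Our $D$ is the linear Lyapunov–Krasovskii functional of Haddad and Chellaboina [4] (see also [1]), applied to the disagreement. Functionals of degree one are also used in [6]. Convex Lyapunov functions for delay-free consensus are classical (see [7]), and adding a stepsize-weighted consensus error to a potential is a familiar device in discrete time. Our contribution is to combine these ideas through Lemma 1.

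Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, and Section 5 gives the examples that justify the three conditions. Complete proofs are in Section 6, and Section 7 concludes.

**Notation.** The matrix $\mathbf X\in\mathbb R^{n\times d}$ has rows $\mathbf x_1,\dots,\mathbf x_n$, with mean $\bar{\mathbf x}$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. We write $\mathcal P_S$ for the projection onto a closed convex set $S$, and $\mathbf 1$ for the all-ones vector.

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact, and convex. The $n$ nodes seek to

$$
\text{minimize } f(\mathbf x)\triangleq\sum_{i=1}^n f_i(\mathbf x)\ \text{ over }\mathbf x\in\mathcal X,
$$

where only node $i$ has access to $f_i$. We fix a minimizer $\mathbf x^*$ and put $f^*=f(\mathbf x^*)$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is a differentiable convex function.

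Let $C_i$ be a Lipschitz constant of $f_i$ on $\mathcal X$, and let $C=\sum_i C_i$. The tangent cone $\mathcal T(\mathbf x)$ at $\mathbf x\in\mathcal X$ is the closed convex cone generated by $\mathcal X-\mathbf x$.

The algorithm below projects onto these cones, so it ignores gradient components orthogonal to the affine hull of $\mathcal X$. We may therefore work in that hull, where $\mathcal X$ has nonempty interior. Then $\|\nabla f_i\|\le C_i$ on $\mathcal X$.

## 3 Distributed Gradient Methods under Communication Delays

Node $i$ gives weight $a_{ij}\ge0$ to the estimate of node $j$, which it receives after a delay $\tau\ge0$. Let $\sigma_2$ be the second largest singular value of $\mathbf A=[a_{ij}]$. We need only the following part of the network hypotheses of [3].

**Assumption 2.** The matrix $\mathbf A$ is doubly stochastic, and $\sigma_2<1$.

Thus $\mathbf A$ commutes with $\frac1n\mathbf 1\mathbf 1^T$, and $\|\mathbf A\mathbf v\|\le\sigma_2\|\mathbf v\|$ whenever $\mathbf v\perp\mathbf 1$. The method uses a gain $\beta>0$ and the stepsize $\alpha(t)=1$ for $t\le1$, $\alpha(t)=1/\sqrt t$ for $t\ge1$.

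> **Algorithm 1** (from [3]).
>
> 1. **Initialize:** Node $i$ is given a continuous history $\mathbf x_i:[-\tau,0]\to\mathcal X$.
> 2. **Iteration:** For $t\ge0$, node $i$ follows
>
> $$\dot{\mathbf x}_i(t)=\mathcal P_{\mathcal T(\mathbf x_i(t))}\big[\mathbf w_i(t)-\alpha(t)\nabla f_i(\mathbf x_i(t))\big],\tag{1}$$
>
> where $\mathbf w_i(t)=\beta\big(\sum_j a_{ij}\mathbf x_j(t-\tau)-\mathbf x_i(t)\big)$.

As in [3], we analyze a given trajectory. By this we mean a continuous map $\mathbf X:[-\tau,\infty)\to\mathcal X^n$ that is locally absolutely continuous on $[0,\infty)$ and satisfies (1) almost everywhere. All statements about time derivatives are meant almost everywhere.

## 4 Convergence Results

Define $\mathbf g_i(t)$ by writing the right side of (1) as $\mathbf w_i(t)-\alpha(t)\mathbf g_i(t)$, and let $\mathbf G(t)$ have these vectors as its rows. The algorithm becomes

$$
\dot{\mathbf X}(t)=\beta\big(\mathbf A\mathbf X(t-\tau)-\mathbf X(t)\big)-\alpha(t)\mathbf G(t).\tag{2}
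$$

The next lemma disposes of the delayed term.

**Lemma 1.** *Let $\Phi:\mathbb R^{n\times d}\to\mathbb R$ be convex, and suppose that $\Phi(\mathbf A\mathbf X)\le\rho\,\Phi(\mathbf X)$ for a constant $\rho$ and all $\mathbf X$. Then along (2), for every subgradient $\mathbf P$ of $\Phi$ at $\mathbf X(t)$,*

$$
\frac{d}{dt}\Big[\Phi(\mathbf X(t))+\beta\rho\int_{t-\tau}^t\Phi(\mathbf X(s))\,ds\Big]\le-\beta(1-\rho)\Phi(\mathbf X(t))-\alpha(t)\langle\mathbf P,\mathbf G(t)\rangle .
$$

We use the lemma for two convex functions, the error of the mean and the disagreement:

$$
q(\mathbf X)=\tfrac12\|\bar{\mathbf x}-\mathbf x^*\|^2,\qquad r(\mathbf X)=\big\|\mathbf X-\tfrac1n\mathbf 1\mathbf 1^T\mathbf X\big\| .
$$

Assumption 2 gives $q(\mathbf A\mathbf X)=q(\mathbf X)$ and $r(\mathbf A\mathbf X)\le\sigma_2\,r(\mathbf X)$. Write $q(t)$ and $r(t)$ for their values at $\mathbf X(t)$. The corresponding functionals are

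$$
V(t)=q(t)+\beta\int_{t-\tau}^t q(s)\,ds,\qquad D(t)=r(t)+\beta\sigma_2\int_{t-\tau}^t r(s)\,ds .
$$

The numbers $V(0)$ and $D(0)$ are determined by the initial history. The output of node $k$ is the weighted average

$$
\mathbf z_k(t)=\frac{\int_0^t\alpha(s)\mathbf x_k(s)\,ds}{\int_0^t\alpha(s)\,ds}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, consider any trajectory of Algorithm 1, with any $\beta>0$ and $\tau\ge0$. Let $K=\frac{3C}{\beta(1-\sigma_2)}$. Then for every node $k$ and every $t\ge1$,*

$$
f(\mathbf z_k(t))-f^*\le\frac{nV(0)+KD(0)+KC(1+\ln t)}{2\sqrt t-1}.\tag{3}
$$

*Proof sketch.* By Lemma 1, disagreement adds at most $3C\alpha r$ to the derivative of $nV$, and it subtracts $\beta(1-\sigma_2)r$ from the derivative of $D$. These terms cancel in the derivative of $nV+K\alpha D$, and one integration gives (3). See Section 6.2.

**Remark.** If $\mathcal X$ has diameter $R$, then $V(0)\le(1+\beta\tau)R^2/2$ and $D(0)\le(1+\beta\tau)\sqrt n\,R$. Take $\tau\ge1$ and $\beta$ proportional to $1/\tau$, and treat $C$ and $R$ as constants, as in the rate quoted from [3]. For every initial history, the bound (3) is then

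$$
\mathcal O\Big(\frac{n\tau\ln t}{(1-\sigma_2)\sqrt t}\Big).
$$

Theorem 2 also gives the explicit inequality of [3, Theorem 4.2], together with the extension to $d>1$ in the appendix of that paper.

**Corollary 3.** *In the setting of Theorem 2, let $\gamma=\sigma_2e^{\beta\tau}\in(0,1)$. Suppose that*

- *(i) $\gamma t-4\tau\ge1$;*
- *(ii) $\beta\le1$;*
- *(iii) the initial history is constant, or it satisfies $\beta r(s)\le(\|\mathbf X(0)\|+2C)e^{-\beta s/2}+2C$ on $[-\tau,0]$.*

*Then for every node $k$,*

$$
f(\mathbf z_k(t))-f^*\le\frac{2\Gamma_0(t)+nV(0)}{2(\sqrt t-1)},\tag{4}
$$

*where*

$$
\Gamma_0(t)=\frac{24C(\|\mathbf X(0)\|+2C)e^{\beta\tau/2}}{\beta^3(1-\gamma)^2}+\frac{48C^2\big(1+\tau+\ln(\gamma t-4\tau)\big)}{\beta^2\gamma(1-\gamma)}+C^2\ln t .
$$

The proof in [3] relies on each of these conditions. Its evaluation of $\int_0^t\alpha^2(\gamma u/4-\tau)\,du$ presumes $\gamma t-4\tau\ge4$, which implies (i). It bounds $e^{-\beta t}$ by $\beta^{-1}e^{-\beta t/2}$ for all $t\ge0$, which requires (ii). Its Grönwall step applies the disagreement bound at negative times, which requires the inequality in (iii).

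## 5 Examples

We show that (4) fails if any one of (i)–(iii) is deleted. Theorem 2 needs none of these conditions, and the proofs in Section 6 do not use this section.

Let $n=2$, $\mathcal X=[-1,1]$, and $f_1(x)=f_2(x)=\varepsilon x^2/2$, so that $C=2\varepsilon$ and $x^*=0$. Let $a_{11}=a_{22}=3/4$ and $a_{12}=a_{21}=1/4$, so that $\sigma_2=1/2$. Given a continuous history with values in $[0,1]$, the solution of

$$
\dot u(s)=-(\beta+\varepsilon\alpha(s))\,u(s)+\tfrac\beta2\,u(s-\tau)
$$

stays in $[0,1]$, by induction over intervals of length $\tau$. Hence $(x_1,x_2)=(u,-u)$ is a trajectory of Algorithm 1. It has $V(0)=0$, and the left side of (4) equals $\varepsilon z_1(t)^2$.

1. *Without (i).* Take $\tau=1$, $\beta=1/2$, and a constant history. As $t\downarrow4/\gamma$, the right side of (4) tends to $-\infty$.

2. *Without (ii).* Take the history $u\equiv1$, with $\tau=\ln(3/2)/\beta$, $\varepsilon=\beta^{-3}$, and $t=4$, so that $\gamma=3/4$. Let $\beta\to\infty$. Since $u(s)\ge e^{-2\beta s}$, we have $z_1(4)\ge\frac13\int_0^1e^{-2\beta s}ds\ge\frac1{12\beta}$. The left side of (4) is at least $\beta^{-5}/144$, while the right side is $\mathcal O(\beta^{-6})$.

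3. *Without (iii).* Take $\tau=1$, $\beta=1/2$, $t=10$, and the history $u(s)=-s$. Let $\varepsilon\to0$. Since $\mathbf X(0)=0$, the right side of (4) is $\mathcal O(\varepsilon^2)$. On $[0,1]$ we have $\dot u\ge-u+(1-s)/4$, so $z_1(10)\ge c$ for some $c>0$ independent of $\varepsilon$. The left side is at least $c^2\varepsilon$.

## 6 Proofs of Main Results

We first check that $\mathbf g_i$ retains the two properties of the gradient that the argument needs. The time argument is omitted when it equals $t$.

**Lemma 4.** *For every $i$ and $t\ge0$,*

$$
\|\mathbf g_i\|\le C_i\qquad\text{and}\qquad\langle\mathbf g_i,\mathbf x_i-\mathbf x^*\rangle\ge f_i(\mathbf x_i)-f_i(\mathbf x^*).
$$

*Proof.* We use two textbook facts about a closed convex cone $T$ [2]. The map $\mathcal P_T$ is nonexpansive, and each residual $\mathbf v-\mathcal P_T[\mathbf v]$ has nonpositive inner product with every element of $T$.

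Take $T=\mathcal T(\mathbf x_i)$. Since $\sum_ja_{ij}\mathbf x_j(t-\tau)\in\mathcal X$, we have $\mathbf w_i\in T$. Hence

$$
\alpha\mathbf g_i=\mathcal P_T[\mathbf w_i]-\mathcal P_T[\mathbf w_i-\alpha\nabla f_i(\mathbf x_i)],
$$

and the first claim follows from nonexpansiveness. The residual of the projection in (1) is $\alpha(\mathbf g_i-\nabla f_i(\mathbf x_i))$, and $\mathbf x^*-\mathbf x_i\in T$. Together with the convexity of $f_i$, this gives

$$
\langle\mathbf g_i,\mathbf x_i-\mathbf x^*\rangle\ge\langle\nabla f_i(\mathbf x_i),\mathbf x_i-\mathbf x^*\rangle\ge f_i(\mathbf x_i)-f_i(\mathbf x^*).\qquad\square
$$

### 6.1 Proof of Lemma 1

A finite convex function is locally Lipschitz, so $\Phi(\mathbf X(\cdot))$ is locally absolutely continuous on $[0,\infty)$. Fix $t>0$ at which it is differentiable and (2) holds. The function $s\mapsto\Phi(\mathbf X(s))-\langle\mathbf P,\mathbf X(s)\rangle$ has a minimum at $s=t$, so its derivative vanishes there. Thus

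$$
\begin{aligned}
\frac d{dt}\Phi(\mathbf X(t))&=\beta\big\langle\mathbf P,\mathbf A\mathbf X(t-\tau)-\mathbf X(t)\big\rangle-\alpha\langle\mathbf P,\mathbf G\rangle\\
&\le\beta\rho\,\Phi(\mathbf X(t-\tau))-\beta\,\Phi(\mathbf X(t))-\alpha\langle\mathbf P,\mathbf G\rangle,
\end{aligned}
$$

by the subgradient inequality and the hypothesis on $\Phi$. The integral term in the lemma has derivative $\beta\rho\,\Phi(\mathbf X(t))-\beta\rho\,\Phi(\mathbf X(t-\tau))$. Adding the two proves the claim. $\square$

### 6.2 Proof of Theorem 2

(a) *The mean.* For every $i$ we have $\|\mathbf x_i-\bar{\mathbf x}\|\le r$, and so $\|\mathbf x_i-\mathbf x_k\|\le2r$. By Lemma 4,

$$
\langle\mathbf g_i,\bar{\mathbf x}-\mathbf x^*\rangle\ge f_i(\mathbf x_i)-f_i(\mathbf x^*)-C_ir\ge f_i(\mathbf x_k)-f_i(\mathbf x^*)-3C_ir .
$$

Each row of $\nabla q$ equals $(\bar{\mathbf x}-\mathbf x^*)/n$. Lemma 1 with $\Phi=q$ and $\rho=1$ therefore gives

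$$
n\dot V\le-\alpha\sum_{i=1}^n\langle\mathbf g_i,\bar{\mathbf x}-\mathbf x^*\rangle\le-\alpha\big(f(\mathbf x_k)-f^*\big)+3C\alpha r.\tag{5}
$$

(b) *The disagreement.* The function $r$ is $1$-Lipschitz in $\mathbf X$, so its subgradients have norm at most $1$. Also $\|\mathbf G\|\le C$ by Lemma 4. Lemma 1 with $\Phi=r$ and $\rho=\sigma_2$ gives

$$
\dot D\le-\beta(1-\sigma_2)\,r+C\alpha.\tag{6}
$$

(c) *The sum.* The function $L=nV+K\alpha D$ is nonnegative and locally absolutely continuous. Since $\dot\alpha D\le0$ and $K\beta(1-\sigma_2)=3C$, inequalities (5) and (6) yield

$$
\dot L\le-\alpha\big(f(\mathbf x_k)-f^*\big)+KC\alpha^2 .
$$

Integrating over $[0,t]$ and using $L(t)\ge0$, we obtain

$$
\int_0^t\alpha(s)\big(f(\mathbf x_k(s))-f^*\big)\,ds\le nV(0)+KD(0)+KC\int_0^t\alpha^2(s)\,ds .
$$

For $t\ge1$ we have $\int_0^t\alpha^2=1+\ln t$ and $\int_0^t\alpha=2\sqrt t-1$. Dividing by the latter and applying Jensen's inequality to $f$ proves (3). $\square$

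### 6.3 Proof of Corollary 3

Only a comparison of constants remains. Put $M=(\|\mathbf X(0)\|+2C)e^{\beta\tau/2}$ and $\ell=\gamma t-4\tau$.

By (iii), $r(s)\le2M/\beta$ on $[-\tau,0]$. For a constant history this follows from $r(0)\le\|\mathbf X(0)\|$ and (ii). Since $\sigma_2\beta\tau\le\gamma<1$, we get $D(0)\le4M/\beta$.

By (i), $\ell\ge1$ and $1<t\le\ell(1+4\tau)/\gamma$. The inequality $1+\ln y\le y$ then gives

$$
1+\ln t\le\ln\ell+\frac{1+4\tau}{\gamma}\le\frac{4(1+\tau+\ln\ell)}{\gamma}.
$$

Using $1-\sigma_2\ge1-\gamma$ and then (ii), we conclude that

$$
KD(0)+KC(1+\ln t)\le\frac{12CM}{\beta^2(1-\gamma)}+\frac{12C^2(1+\tau+\ln\ell)}{\beta\gamma(1-\gamma)}\le\frac{\Gamma_0(t)}2 .
$$

As $2\sqrt t-1>2(\sqrt t-1)>0$, inequality (3) implies (4). $\square$

## 7 Concluding Remarks

We have derived the convergence rate of the delayed distributed gradient method from convexity and two elementary properties of projections. The condition $\sigma_2e^{\beta\tau}<1$ and the cubic dependence on $\tau$ in [3] come from the pointwise estimate of the disagreement, and both disappear when that estimate is bypassed. The same proof works for any positive, nonincreasing, locally Lipschitz stepsize with $\alpha(0)=1$, with $\int_0^t\alpha^2$ and $\int_0^t\alpha$ in place of $1+\ln t$ and $2\sqrt t-1$.

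Lemma 1 uses the fact that all links share one constant delay. Link-dependent and time-varying delays, raised as a question in [3], are not covered here.
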